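# The Price of Qualification: A Square-Root Barrier for Iterative Regularization with Self-Concordant Losses

Claude

*Autonomous unpublished manuscript*

**Abstract.** The qualification of a regularization method is the amount of smoothness it can turn into a faster learning rate. For least squares, $t$ steps of iterated Tikhonov regularization have qualification $t$. Beugnot, Mairal and Rudi [1] stated the same for generalized self-concordant (GSC) losses. We determine what $t$ steps can achieve for these losses, over all one-parameter schemes that combine proximal and regularized Newton steps by momentum, averaging or extrapolation. Qualification $q\ge2$ costs exactly $q(q+1)/2-1$ steps, and proximal steps alone never exceed qualification $2$. For the logistic loss, the best qualification is $\sqrt{2t}+O(1)$, with or without Newton steps. The lower bounds hold on a fixed distribution, even if an oracle tunes the regularization parameter and the bounded coefficients of the scheme after seeing the data.

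## 1 Introduction

Let $z_1,\dots,z_n$ be independent labelled examples with law $\rho$, and let $\ell_z(\theta)$ be the loss of a predictor $\theta$ in a separable Hilbert space $\mathcal H$. The expected and empirical risks are
$$L(\theta)=\mathbb E\,\ell_z(\theta),\qquad \hat L(\theta)=\frac1n\sum_{i=1}^n\ell_{z_i}(\theta).$$
Suppose $L$ has a minimizer $\theta^\star$. Under a source condition of order $r$ and a capacity condition of order $\alpha$, the benchmark for the excess risk is the minimax rate of least squares [3, 4]:
$$n^{-\gamma(s)},\qquad \gamma(s)=\frac{2s\alpha}{1+2s\alpha},\qquad s=r+\tfrac12 .$$
A given method may reach this rate only up to some value of $s$, called its *qualification*. Tikhonov regularization has qualification $1$. For least squares, each further proximal step adds one unit.

The main theorem of [1] extends this exchange rate to GSC losses, which include the logistic loss. We ask whether a better use of the same $t$ steps could improve on it. One may vary the step sizes, add momentum, extrapolate, or replace proximal steps by Newton steps.

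We show that the exchange rate of [1] cannot be reached for any $t\ge3$, by iterated Tikhonov or by any such variant. The cost of qualification is quadratic, and we compute it exactly. The reason is that each gain in accuracy improves our knowledge of the Hessian at $\theta^\star$, and the filtering already done must then be redone. Our lower bound shows that no combination of iterates avoids this repetition.

## 2 Background and Preliminaries

### 2.1 Definitions: Schemes and Loss Function

Write $\mathbf 1=(1,\dots,1)^\top\in\mathbb R^t$.

**Definition 1 (Scheme).** A *$t$-step scheme* is a triple $(M,B,\omega)$ such that:

- $M$ is a lower triangular $t\times t$ matrix with positive diagonal;
- $B$ is lower triangular, $B\mathbf 1=\mathbf 1$, and each row $k$ either is the $k$-th row of the identity or has $B_{kk}=0$;
- $\omega\in\mathbb R^t$ satisfies $\omega^\top\mathbf 1=1$.

Given $\lambda>0$, the scheme solves, for $k=1,\dots,t$,
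$$\nabla\hat L(\bar\theta_k)+\nabla^2\hat L(\bar\theta_k)(\theta_k-\bar\theta_k)+\lambda\sum_{i\le k}M_{ki}\theta_i=0,\qquad \bar\theta_k=\sum_{i\le k}B_{ki}\theta_i,\tag{1}$$
and returns $\hat\theta_\lambda=\sum_k\omega_k\theta_k$. Its *size* is the maximum of the numbers $|M_{ki}|,|B_{ki}|,|\omega_k|,1/M_{kk}$. It is *proximal* if $B=I$.

If $B_{kk}=1$, step $k$ minimizes $\hat L(\theta)+\frac{\lambda M_{kk}}2\|\theta-a_k\|^2$, where the anchor $a_k$ is an arbitrary linear combination of earlier iterates. Otherwise it is a Newton step, in which $\hat L$ is replaced by its quadratic model at an affine combination of earlier iterates.

The definition covers stationary and nonstationary iterated Tikhonov, inertial and averaged proximal point methods, and Richardson extrapolation of the Tikhonov path [9]. It also covers the same methods applied to successive quadratic models.

**Assumption 1 (Generalized self-concordance [2, 7]).** Each $\ell_z$ is convex and three times differentiable. For some $R$, almost surely,
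$$|\nabla^3\ell_z(\theta)[h,k,k]|\le R\|h\|\,\nabla^2\ell_z(\theta)[k,k]\qquad\text{for all }\theta,h,k .$$
The quantities $|\ell_z(0)|$, $\|\nabla\ell_z(0)\|$ and $\operatorname{Tr}\nabla^2\ell_z(0)$ are almost surely bounded, and $L$ has a minimizer $\theta^\star$.

We call the loss *smoothly GSC* if it is also $C^\infty$ and, for every $p\ge3$,
$$|\nabla^p\ell_z(\theta)[h_1,\dots,h_{p-2},k,k]|\le R_p\|h_1\|\cdots\|h_{p-2}\|\,\nabla^2\ell_z(\theta)[k,k].$$
Logistic regression with a bounded kernel is smoothly GSC, because every derivative of the sigmoid $\sigma$ is $\sigma'$ times a polynomial in $\sigma$.

### 2.2 Source and Capacity Conditions

Let $H=\nabla^2L(\theta^\star)$, $H_\lambda=H+\lambda I$ and $\|h\|_A^2=\langle h,Ah\rangle$. The degrees of freedom are $\mathsf{df}_\lambda=\mathbb E\|\nabla\ell_z(\theta^\star)\|^2_{H_\lambda^{-1}}$.

**Assumption 2 (Source condition).** For some $r>0$, $\theta^\star$ lies in the range of $H^r$.

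**Assumption 3 (Capacity condition).** For some $\alpha>1$, $\mathsf{df}_\lambda\asymp\lambda^{-1/\alpha}$ on $(0,1]$.

**Definition 2 (Qualification).** The qualification of a scheme on a family of problems is the supremum of the $s>1/2$ with the following property. For every problem of the family satisfying Assumptions 1–3 with $r=s-\frac12$, some sequence $\lambda_n$ gives $L(\hat\theta_{\lambda_n})-L(\theta^\star)=O_{\mathbb P}(n^{-\gamma(s)})$.

### 2.3 Previous Results

**Least squares.** Every scheme is then a spectral filter, and iterated Tikhonov has qualification $t$ [4, 5]. A statistical lower bound establishing the saturation of kernel ridge regression is proved in [6].

**GSC losses.** Marteau-Ferey et al. [2] proved that Tikhonov regularization attains the benchmark for $s\le1$. Theorem 1 of [1] asserts this for iterated Tikhonov and $s\le t$, and [8] builds on that analysis for density ratio estimation.

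Theorem 2(a) below contradicts the assertion of [1] for every $t\ge3$. The gap is in the proof of its Lemma 1. That proof inserts an inequality $H_1\succeq cH_2$ between two Hessians into the expression $\langle A^2H_1h,h\rangle$. This would be valid if $A$ commuted with both Hessians, but $A$ is only assumed to commute with $H_2$.

**Newton methods.** Filtering successive linearizations from a fixed initial guess is the idea of the iteratively regularized Gauss–Newton method [10, 11]. The scheme that matches our lower bound is of this type.

**Order barriers.** A proximal scheme is one step, of length $1/\lambda$, of a diagonally implicit Runge–Kutta method for the gradient flow of $\hat L$. Biswas et al. [12] obtain linear lower bounds on the number of stages of such methods, using invariant subspaces and leading blocks of the coefficient matrix. Roberts et al. [13] give order conditions for stiff semilinear equations. Our algebraic lemma is in the same spirit. The conditions differ: those works track a trajectory as the step tends to zero, whereas qualification concerns its limit point as the step tends to infinity.

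## 3 Main Result

**Theorem 1 (Best qualification with $t$ steps).** Let $t\ge1$.

1. On GSC problems, the largest qualification of a $t$-step scheme is exactly
$$\left\lfloor\frac{\sqrt{8t+9}-1}{2}\right\rfloor .$$
The largest qualification of a proximal $t$-step scheme is $\min\{t,2\}$.
2. On logistic problems with a bounded kernel, every $t$-step scheme has qualification at most $\lceil(\sqrt{8t+1}-1)/2\rceil$. Some proximal $t$-step scheme has qualification at least $\sqrt{2t}-8$.

The negative statements follow from a stronger, uniform lower bound.

**Theorem 2 (Oracle lower bound).** Fix $\alpha>1$, $\epsilon\in(0,1)$ and integers $t,q\ge1$. Consider one of the following classes:

- **(a)** all $t$-step schemes, with $t\le q(q+1)/2$;
- **(b)** all $t$-step schemes, with $t\le (q+1)(q+2)/2-2$;
- **(c)** all proximal $t$-step schemes, with $q=2$ and $t$ arbitrary.

There is a problem satisfying Assumption 1, Assumption 2 for every $r>0$, and Assumption 3 with exponent $\alpha$, for which the following holds. For every $\Gamma\ge1$ there is $c>0$ such that, with probability tending to one,
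$$L(\hat\theta_\lambda)-L(\theta^\star)\ge c\,n^{-\gamma(q+\epsilon)}$$
simultaneously for all $\lambda>0$ and all schemes of the class with size at most $\Gamma$. In case (a), the problem is a well-specified logistic regression with a bounded kernel.

**Sharpness for the logistic loss.** The floor and the ceiling in Theorem 1 differ by at most one. They coincide when $t=q(q+1)/2$, so the best logistic qualification with that many steps is exactly $q$.

**Role of higher derivatives.** With proximal steps alone, qualification is unbounded in $t$ for smoothly GSC losses. It is capped at $2$ when only three derivatives are controlled, as in [1].

*Example.* The very easy task discussed in [1] uses ten steps to obtain qualification $10$. Ten steps give at most $4$, even for the logistic loss. Qualification $10$ takes exactly $54$ steps on GSC problems, and at least $46$ on logistic problems.

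### 3.1 Sketch of the proof

Collect the errors of the $t$ population iterates along one eigenfunction of $H$ into a vector of $\mathbb R^t$. The linear part of the problem produces the vectors $\lambda^jM^j\mathbf 1$.

The errors of order $\lambda$ also perturb the Hessian. This perturbation passes an error from one eigenfunction to another and multiplies it by $\lambda D$, where $D$ is lower triangular and $D\mathbf 1$ is proportional to $M\mathbf 1$. If the receiving eigenvalue is comparable to $\lambda$, the error is further multiplied by a resolvent of $M$, at no cost in $\lambda$. We build a distribution on which a spanning family of these *chains* can be read off, one eigenfunction each.

To beat order $\lambda^q$, the weights $\omega$ must annihilate every chain of order at most $q$. This is impossible if the chains span $\mathbf 1$. Triangularity shows that they do: going from order $k-1$ to order $k$ extends a representation of $\mathbf 1$ to $k$ more coordinates. A loss with a rough third derivative supplies more matrices $D$ and gains one more coordinate per order.

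An independent part of the distribution rules out small and large values of $\lambda$. The full proof is in Appendix B.

### 3.2 Matching schemes

Let $P(a)$ minimize $\hat L(\theta)+\frac\lambda2\|\theta-a\|^2$. Let $Q_b(a)$ be the minimizer when $\hat L$ is replaced by its quadratic model at $b$. Start from $b_1=\vartheta^1_1=P(0)$. In round $k=2,\dots,q-1$, compute
$$b_k=P(\vartheta^{k-1}_{k-1}),\qquad \vartheta^k_0=0,\qquad \vartheta^k_j=Q_{b_k}(\vartheta^k_{j-1})\quad(1\le j\le k).\tag{2}$$
Return $b_q=P(\vartheta^{q-1}_{q-1})$. This takes $q(q+1)/2-1$ steps, and it is proximal when $q=2$.

**Theorem 3 (Matching rates).** Let $q\ge2$ and let Assumptions 1–3 hold. Set $s=\min\{r+\frac12,q\}$ and $\lambda=n^{-\alpha/(1+2s\alpha)}$.

1. Scheme (2) has excess risk $O_{\mathbb P}(n^{-\gamma(s)})$.
2. For smoothly GSC losses, so does an explicit proximal scheme with $6(q-2)$ additional steps.

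The second scheme replaces each Newton step by a high-order finite difference of $P$ along a polynomial curve of anchors. In each round the curve is corrected so that it still passes through its old anchors. Most Newton steps then cost only one new proximal evaluation.

Theorem 2 keeps the coefficients, and hence the ratios of the regularization parameters, bounded as $n$ grows. This hypothesis cannot be dropped.

**Proposition 4 (Several scales).** Let $q\ge2$ and let Assumptions 1–3 hold with $r\ge q-\frac12$. If the steps may use different powers of $n$ as regularization parameters, $3q$ steps suffice for excess risk $O_{\mathbb P}(n^{-\gamma(q)})$.

## 4 Conclusion

For one-parameter schemes, passing from least squares to GSC losses reduces the qualification of $t$ steps from $t$ to about $\sqrt{2t}$. We found the exact value for every $t$, and the logistic loss attains it up to one unit. A linear cost can be recovered by letting early steps use a much smaller regularization parameter than late ones. We leave open the exact cost of such multiscale methods, and the last unit of qualification for the logistic loss.

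# Appendix

## A Notations and basic results

Write $\hat H=\nabla^2\hat L(\theta^\star)$ and $\hat H_\lambda=\hat H+\lambda I$. We use four standard facts.

**(F1)** Under Assumption 1, $\nabla^2\hat L(\theta)\preceq e^{R\|\theta-\theta'\|}\nabla^2\hat L(\theta')$, and likewise for $L$ [2, Prop. 4].

**(F2)** Let $f$ be differentiable and strongly convex. If $\langle\nabla f(\theta),\theta-\theta_0\rangle>0$ on a sphere centered at $\theta_0$, the minimizer of $f$ lies inside that sphere. This follows from convexity along rays.

**(F3)** Let $\mathsf B$ be an almost sure bound on $\operatorname{Tr}\nabla^2\ell_z(\theta^\star)$, which exists under Assumption 1. If $\lambda\le\mathsf B$ and $n\ge24(\mathsf B/\lambda)\log(8\mathsf B/(\lambda\delta))$, then $H_\lambda\preceq2\hat H_\lambda$ with probability at least $1-\delta$ [2, Lemma 6].

**(F4)** Call a function class *simple* if it is uniformly bounded and has Rademacher complexity $O(n^{-1/2})$. Balls in the RKHS of a bounded kernel are simple. Simplicity is preserved by sums and by bounded, uniformly Lipschitz maps that may depend on $z$, hence also by products. On a simple class, with probability at least $1-e^{-x}$, all empirical means are within $C\sqrt{(1+x)/n}$ of their expectations [14, 15].

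## B Proof of Theorem 2

Constants in this section may depend on $t,q,\alpha,\epsilon,\Gamma$. All estimates are uniform over the schemes of the class with size at most $\Gamma$, which form a compact set.

### B.1 An algebraic obstruction

We use a finite set of *types* $\kappa$, each with a $C^2$ function $\psi_\kappa$ that is positively homogeneous of degree $p_\kappa$. Type $0$ has
$$\psi_0(v)=\beta v^2,\qquad \beta=\frac{\sigma''(-1)}{2\sigma'(-1)}>0 .$$
It is the only type in case (a). In cases (b) and (c) we add the $4t$ functions
$$\psi_\kappa(v)=(\pm v)_+^{p_\kappa},\qquad p_\kappa=2+\frac{m\epsilon}{4tq},\qquad m=1,\dots,2t .$$

For $\psi\in C^1(\mathbb R)$, $v\in\mathbb R^t$ and $\bar v=Bv$, define
$$N_\psi(v)_k=\psi(\bar v_k)+\psi'(\bar v_k)(v_k-\bar v_k).$$
Let $u=M\mathbf 1$, and let $D_\kappa$ be the Jacobian of $N_{\psi_\kappa}$ at $u$:
$$(D_\kappa v)_k=\psi_\kappa'(\bar u_k)v_k+\psi_\kappa''(\bar u_k)(u_k-\bar u_k)\bar v_k .$$
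This matrix is lower triangular. Since $(u_k-\bar u_k)B_{kk}=0$, its diagonal entries are $\psi'_\kappa(\bar u_k)$. From $B\mathbf 1=\mathbf 1$ and Euler's identity,
$$D_\kappa\mathbf 1=N_{\psi_\kappa'}(u),\qquad D_0\mathbf 1=2\beta u,\qquad D_\kappa u=p_\kappa N_{\psi_\kappa}(u).\tag{3}$$

A *chain* of order $j+l$ is a vector
$$A_lD_{\kappa_l}\cdots A_1D_{\kappa_1}M^j\mathbf 1,\qquad j\ge1,\quad l\ge0,\quad A_i\in\mathbb R[M].$$
Let $F_k$ be the span of the chains of order at most $k$, and let $W_k\subset F_k$ be the span of those with $l\ge1$. Then $D_\kappa F_k\subset W_{k+1}$. The space $W_k$ is invariant under $\mathbb R[M]$, which contains $M^{-1}$.

**Lemma 5.** In each case of Theorem 2, $\mathbf 1\in F_q$.

*Proof.* Let $Z_m$ be the space of vectors whose first $m$ coordinates vanish, with $Z_m=\{0\}$ for $m\ge t$. A lower triangular matrix preserves $Z_m$. It maps $Z_m$ into $Z_{m+1}$ if its $(m+1)$-th diagonal entry is zero.

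Multiplying factors $I-M/M_{ii}$ gives a polynomial $\phi$ of degree at most $k$ with $\phi(0)=1$ and $\phi(M)Z_m\subset Z_{m+k}$. Since $\mathbf 1-\phi(M)\mathbf 1\in F_k$,
$$\mathbf 1\in W_k+Z_m\ \Longrightarrow\ \mathbf 1\in F_k+Z_{m+k}.\tag{4}$$

**Case (a).** The matrix $M^{-1}D_0/(2\beta)$ fixes $\mathbf 1$. Applying it gives
$$\mathbf 1\in F_k+Z_m\ \Longrightarrow\ \mathbf 1\in W_{k+1}+Z_m.\tag{5}$$
Start from $\mathbf 1\in W_1+Z_0$ and alternate (4) and (5). We obtain $\mathbf 1\in F_q+Z_{q(q+1)/2}=F_q$.

**An interpolation property.** In cases (b) and (c), we have $N_\phi(u)\in W_2$ for every $\phi\in C^1$ with $\phi(0)=\phi'(0)=0$. Indeed, by Descartes' rule, a nontrivial combination of $2t$ distinct powers has at most $2t-1$ positive zeros, counted with multiplicity. Hence some combination of the $\psi_\kappa$, $\kappa\ne0$, matches $\phi$ and $\phi'$ at all the points $\bar u_k$. The claim follows from the last identity in (3).

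**Case (c).** Here $\bar u=u$. Choose such a $\phi$ with $\phi(u_k)=u_k$ for all $k$. Then $u\in W_2$, so $\mathbf 1=M^{-1}u\in W_2$.

**Case (b).** Let $m<t$. By subtracting from $D_0/(2\beta)$ a multiple of one $D_\kappa$ with $\kappa\neq0$, we obtain a matrix $D$ with $D_{m+1,m+1}=0$. No subtraction is needed if $\bar u_{m+1}=0$. By (3) and the interpolation property, $D\mathbf 1-u\in W_2$. Applying $M^{-1}D$ therefore improves (5) to
$$\mathbf 1\in F_k+Z_m\ \Longrightarrow\ \mathbf 1\in W_{k+1}+Z_{m+1}.$$
This implication is used $q-1$ times. Hence $\mathbf 1\in F_q+Z_m$ with $m=q(q+1)/2+q-1=(q+1)(q+2)/2-2\ge t$. ∎

### B.2 The learning problem

**Paths.** A *path* consists of a scale $i\ge1$, a root $j\ge1$, a length $l\ge1$ with $j+l\le q$, types $\kappa_1,\dots,\kappa_l$, and shifts $d_1,\dots,d_l\in\{1,\dots,t\}$. Each path has $l$ nodes of its own.

The $h$-th node $\nu$ has type $\kappa_h$, eigenvalue $\tau_\nu=2^{-i-d_h}$ and mass $a_\nu\propto i^{-2}$. The masses sum to one. Write $\nu^-$ for the predecessor of $\nu$, with $\nu^-=j$ for the first node, and $\nu^+$ for its successor if there is one.

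**Inputs.** The input space is $\Omega\sqcup\mathbb N$, and each part has probability $\frac12$. The atom $j\in\mathbb N$ has mass $m_j\propto j^{-\alpha}$.

To draw a point of $\Omega$, draw a node $V$ with law $(a_\nu)$. Then draw independent uniform signs $\xi$, $w_1,\dots,w_q$ and $w_\nu$ for $\nu\ne V$, and set
$$w_V=\xi\,w_{V^-}.$$
The type of the point is that of $V$. Atoms have type $0$. If $q=1$ there are no nodes, we omit $V$, and every point has type $0$.

**Kernel.** Given $V$, the signs are pairwise independent. So the functions
$$f_0=1,\qquad f_1=(\xi+w_1)/\sqrt2,\qquad f_j=w_j\ \ (2\le j\le q),\qquad w_\nu\ \ (\nu\text{ a node})$$
are orthonormal in $L^2(\Omega)$. Let $J$ be the positive definite matrix on $f_0,\dots,f_q$ with $3$ on the diagonal and $1$ next to it. Define $T=J^{-1}$ on the span of the $f_j$, $Tw_\nu=\tau_\nu w_\nu$ for each node, and $T=0$ on the orthogonal complement.

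Order the nonzero eigenpairs $(\tau_m,\phi_m)$ of $T$ decreasingly. The $\phi_m$ are uniformly bounded. Also $\tau_m\le Ce^{-cm}$, since all scales have the same finite number of nodes.

Take the kernel $\frac2{\sigma'(1)}\sum_m\tau_m\phi_m(x)\phi_m(x')$ on $\Omega$, the kernel $\delta_{jj'}$ on $\mathbb N$, and zero between the two parts. This kernel is bounded, and $\mathcal H=\mathcal H_\Omega\oplus\ell^2(\mathbb N)$.

**Labels and loss.** Set $\theta^\star=-1$ on $\Omega$ and $\theta^\star(j)=2^{-j}$. Draw $y\in\{0,1\}$ with mean $\sigma(\theta^\star(x))$, and record the type $\kappa$ as part of the label. Let
$$\ell_z(\theta)=\log(1+e^{\theta(x)})-y\theta(x)+\Phi_\kappa(\theta(x)+1),\qquad \Phi_0=0 .$$
In case (a) this is the logistic loss. For $\kappa\ne0$, take a smooth compactly supported $\chi$ equal to $1$ near zero, and set
$$\Phi_\kappa(v)=\chi(v/\delta_0)\int_0^v\Big[\sigma'(1)\big(h+\psi_\kappa(h)\big)-\sigma(h-1)+\sigma(-1)\Big]dh .$$
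The integrand is $C^2$ and vanishes at zero together with its derivative. So $\Phi_\kappa\in C^3$ and $|\Phi_\kappa''|\le C\delta_0$. Fix $\delta_0$ small. On the support of the perturbation, the scalar loss then has curvature bounded below and a bounded third derivative. Hence it is GSC.

**Checking the assumptions.** The perturbation does not change the first two derivatives at $\theta^\star$. Therefore $\theta^\star$ minimizes the conditional risk at every input, and $\mathsf{df}_\lambda=\operatorname{Tr}HH_\lambda^{-1}$.

The operator $H$ acts as $T$ on $\mathcal H_\Omega$ and has eigenvalues $m_j\sigma'(2^{-j})\asymp j^{-\alpha}$ on $\ell^2(\mathbb N)$. This gives Assumption 3. Assumption 2 holds for every $r$, because $f_0$ lies in a finite-dimensional invariant subspace and $2^{-j}$ decays faster than any power.

Every scheme acts separately on $\mathcal H_\Omega$ and on each atom, and every input contributes a nonnegative amount to the excess risk.

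### B.3 Bounding the bias from below

Run (1) with $L$ in place of $\hat L$. Let $\Delta:\Omega\to\mathbb R^t$ collect the errors $\theta_k-\theta^\star$.

**Lemma 6.** There are $\lambda_0,c>0$ such that, for $\lambda\le\lambda_0$,
$$\|\Delta\|_{\mathcal H_\Omega^t}\le C\lambda\qquad\text{and}\qquad\|\omega^\top\Delta\|_{L^2(\Omega)}\ge c\lambda^{q+\epsilon}.$$

*Proof.* **Leading term.** At the prediction $v-1$, the conditional risk has derivative $\sigma'(1)(v+\tilde\psi_\kappa(v))$. Here $\tilde\psi_\kappa=\psi_\kappa$ near zero if $\kappa\ne0$, while $\tilde\psi_0-\psi_0$ is smooth and $O(v^3)$. Put $N(\Delta)(x)=N_{\tilde\psi_{\kappa(x)}}(\Delta(x))$. The population equations read
$$T(\Delta+N(\Delta))+\lambda M\Delta=\lambda uf_0.\tag{6}$$

Triangularity gives $\|(zI+M)^{-1}\|\le C/(1+z)$ for $z\ge0$. Hence $G(z)=z(zI+M)^{-1}$ is bounded, and $(T+\lambda M)^{-1}T$ has norm at most $C\lambda^{-1/2}$ from $L^2(\Omega)^t$ to $\mathcal H_\Omega^t$. Moreover,
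$$(T+\lambda M)^{-1}\lambda uf_0=\lambda gu+O(\lambda^2),\qquad g=Jf_0=3+f_1>0 .$$

The Jacobian of $N_{\tilde\psi_\kappa}$ at $v$ is $O(|v|)$. For small $\lambda$, the map $\Delta\mapsto(T+\lambda M)^{-1}(\lambda uf_0-TN(\Delta))$ is therefore a contraction of the ball of radius $\lambda$ around $\lambda gu$ in $\mathcal H_\Omega^t$. Each step of the scheme has a unique solution, so the fixed point is our $\Delta$. It satisfies
$$\Delta=\lambda gu+O(\lambda^{3/2})\quad\text{in }\mathcal H_\Omega^t,\text{ hence uniformly on }\Omega.\tag{7}$$

**Equations for the coefficients.** Let $\Delta^j,\Delta^\nu\in\mathbb R^t$ be the coefficients of $\Delta$ on $f_j,w_\nu$. Let $N^j,N^\nu$ be those of $N(\Delta)$. By (7), $\Delta^1=\lambda(u+o(1))$. By (6), with $\Delta^{q+1}=0$,
$$\Delta^\nu=-G(\tau_\nu/\lambda)N^\nu,\qquad \Delta^j+N^j+\lambda M(\Delta^{j-1}+3\Delta^j+\Delta^{j+1})=0\quad(2\le j\le q).\tag{8}$$

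**Sign flips.** Let $\nu$ be a node or a root $j\ge2$. We compute $\mathbb E[w_\nu N(\Delta)\mid V]$. Write $\kappa$ for the type of $V$ and $p=p_\kappa$.

*(i) Suppose $\nu\notin\{V,V^-\}$.* Flipping $w_\nu$ preserves the conditional law and subtracts $2w_\nu\Delta^\nu$ from $\Delta$. The expectation is therefore $O(\lambda|\Delta^\nu|)$.

*(ii) Suppose $\nu\in\{V,V^-\}$ and $V^-\ne1$.* Flip $w_V$ and $w_{V^-}$ together. This preserves the conditional law and the value of $g$, and it subtracts $2w_{V^-}(\Delta^{V^-}+\xi\Delta^V)$ from $\Delta$. By (7), homogeneity and uniform continuity, the Jacobian along the segment between the two values is $\lambda^{p-1}(g^{p-1}D_\kappa+o(1))$.

For $\nu=V^-$, the expectation is thus $O(\lambda)(|\Delta^\nu|+|\Delta^V|)$. For $\nu=V$, since $w_Vw_{V^-}=\xi$, it is $X_\nu+O(\lambda|\Delta^\nu|)$, where
$$X_\nu=\lambda^{p-1}\big(\mathbb E[\xi g^{p-1}]\,D_\kappa+o(1)\big)\Delta^{\nu^-}.$$
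The constant $\mathbb E[\xi g^{p-1}]$ is positive because $g$ increases with $\xi$.

*(iii) Suppose $\nu=V$ and $V^-=1$.* By (7) and (3), the expectation is
$$X_\nu=\lambda^p\big(p^{-1}\mathbb E[\xi w_1g^p]\,D_\kappa u+o(1)\big).$$
Here $4\,\mathbb E[\xi w_1g^p]=(3+\sqrt2)^p+(3-\sqrt2)^p-2\cdot3^p>0$, by strict convexity.

**Solving along a path.** Averaging over $V$ gives, for every node,
$$N^\nu=a_\nu X_\nu+O(\lambda)\big(|\Delta^\nu|+|\Delta^{\nu^+}|\big),$$
where the last term is absent at the end of a path. Insert this in (8) and work backwards from the last node. We get $|\Delta^\nu|\le C\lambda|\Delta^{\nu^-}|$ whenever $\nu^-\ne1$. It follows that, for every node,
$$\Delta^\nu=-a_\nu G(\tau_\nu/\lambda)X_\nu+O(\lambda a_\nu|X_\nu|).$$

For $j\ge2$, the same bounds give $N^j=O(\lambda|\Delta^j|)$. Working backwards from $j=q$ in (8) gives $\Delta^j=-\lambda M\Delta^{j-1}+O(\lambda^2|\Delta^{j-1}|)$. Therefore
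$$\Delta^j=(-1)^{j-1}\lambda^j\big(M^j\mathbf 1+o(1)\big),\qquad 1\le j\le q.\tag{9}$$
At the last node of a path, with $z_h=2^{-i-d_h}/\lambda$, we obtain
$$\Delta^\nu=A_\nu\Big(G(z_l)D_{\kappa_l}\cdots G(z_1)D_{\kappa_1}M^j\mathbf 1+o(1)\Big),\qquad |A_\nu|\ge c\,i^{-2q}\lambda^{q+\epsilon/2}.\tag{10}$$
Here $A_\nu$ is a scalar, and we used $j+\sum_h(p_{\kappa_h}-1)\le q+\epsilon/2$.

**Conclusion.** Choose the scale $i$ with $\zeta=2^{-i}/\lambda\in[1,2]$. By partial fractions and the Cayley–Hamilton theorem, the matrices $G(\zeta2^{-d})$, $1\le d\le t$, span $\mathbb R[M]$. So the finitely many leading vectors in (9) and (10) at this scale span $F_q$.

By Lemma 5 and $\omega^\top\mathbf 1=1$, the maximum of $|\omega^\top v|$ over these vectors $v$ is positive. It is continuous in $(M,B,\omega,\zeta)$, so compactness bounds it below. Since $i=O(\log(1/\lambda))$, some coefficient of $\omega^\top\Delta$ has modulus at least $c\lambda^{q+\epsilon}$ for small $\lambda$. ∎

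### B.4 From the bias to the excess risk

Set $s=q+\epsilon$ and $\lambda_n=n^{-\alpha/(1+2s\alpha)}\ge n^{-1/2}$. Decrease $\lambda_0$ so that the population points $\theta_k,\bar\theta_k$ lie within $\frac12$ of $\theta^\star$ in $\mathcal H_\Omega$. Each event below has probability tending to one and does not depend on $\lambda$ or on the scheme.

**The range $\lambda_n\le\lambda\le\lambda_0$.** Work in $\mathcal H_\Omega$, and let $\mathcal U$ be the unit ball around $\theta^\star$. Put $\Psi(\theta,b)=\nabla L(b)+\nabla^2L(b)(\theta-b)$, and let $\hat\Psi$ be its empirical version.

The $m$-th coordinate of $\hat\Psi-\Psi$ is $\sqrt{\tau_m}$ times a centered empirical mean. As $\theta,b$ range over $\mathcal U$, the averaged functions form a simple class, with constants independent of $m$. Apply (F4) with $x=m+\log n$ and take a union bound over $m$:
$$\sup_{\theta,b\in\mathcal U}\|\hat\Psi-\Psi\|_{H_\lambda^{-1}}^2\le C\sum_m\min\Big\{1,\frac{\tau_m}\lambda\Big\}\frac{m+\log n}n\le C\varrho_n^2,\qquad\varrho_n=\frac{\log n}{\sqrt n}.$$

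We show by induction that each empirical iterate is within $C\varrho_n$ of the population iterate $\theta_k$ in the norm $\|\cdot\|_{H_\lambda}$. Since $\varrho_n/\sqrt{\lambda_n}\to0$, all points used in the induction lie in $\mathcal U$.

Let $F$ and $\hat F$ be the gradients of the population and empirical objectives of step $k$. The scalar loss has a bounded third derivative, so $\|\Psi(\theta,b)-\Psi(\theta,b')\|_{H_\lambda^{-1}}\le C\|b-b'\|_H$ on $\mathcal U$. Also $\|\lambda h\|_{H_\lambda^{-1}}\le\|h\|_{H_\lambda}$. With the induction hypothesis, these bounds give $\|\hat F-F\|_{H_\lambda^{-1}}\le C\varrho_n$ on $\mathcal U$.

The scalar curvature is bounded below on bounded sets, so $\langle F(\theta),\theta-\theta_k\rangle\ge c\|\theta-\theta_k\|^2_{H_\lambda}$ on $\mathcal U$. Fact (F2), applied on a sphere of radius $C'\varrho_n$, completes the induction.

Lemma 6 now gives $\|\hat\theta_\lambda-\theta^\star\|_{L^2(\Omega)}\ge c\lambda_n^s-C\varrho_n$. We have $\lambda_n^{2s}=n^{-\gamma(s)}$ and $\gamma(s)<1$, so the second term is negligible. The output is uniformly bounded on $\Omega$, and hence its excess risk is at least $cn^{-\gamma(s)}$.

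**Behavior on one atom.** Suppose atom $j$ is observed $n_j\ge1$ times, with empirical log-odds $\eta_j\in[-1,1]$. Put $\mu=\lambda n/n_j$. On this coordinate, (1) becomes
$$\sigma(\bar\theta_k)+\sigma'(\bar\theta_k)(\theta_k-\bar\theta_k)-\sigma(\eta_j)+\mu(M\theta)_k=0 .$$
The left side increases with $\theta_k$. Two bounds follow by induction on $k$.

- For small $\mu$, the left side is $O(\mu|\eta_j|)$ at $\theta_k=\eta_j$, and its slope is bounded below on $[-2,2]$. Hence $|\theta_k-\eta_j|\le C\mu|\eta_j|$.
- For $\mu\ge1$, the left side is $O(|\eta_j|)$ at $\theta_k=0$, and its slope is at least $\mu/\Gamma$. Hence $|\theta_k|\le C|\eta_j|/\mu$.

Since $\omega^\top\mathbf 1=1$, there are constants $\mu_0\le1\le\mu_1$ such that
$$|\hat\theta_\lambda(j)|\ge|\eta_j|/2\ \text{ if }\mu\le\mu_0,\qquad |\hat\theta_\lambda(j)|\le|\eta_j|/4\ \text{ if }\mu\ge\mu_1.\tag{11}$$
The atom contributes at least $c\,m_j\min\{|\hat\theta_\lambda(j)-2^{-j}|^2,1\}$ to the excess risk.

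**The range $\lambda\le\lambda_n$.** Let $K=\lfloor c_1\lambda_n^{-1/\alpha}\rfloor$, with $c_1$ so small that $m_j\ge2\lambda_n/\mu_0$ for $j\le2K$. For $K<j\le2K$ we have $nm_j\ge\sqrt n$. By Chernoff bounds, with probability tending to one, all these atoms satisfy $nm_j/2\le n_j\le2nm_j$ and $|\eta_j|\le1$. In particular they have $\mu\le\mu_0$.

If $|\eta_j|<n_j^{-1/2}$, the number of positive labels lies in an interval of length $\sqrt{n_j}/2$, which is asymptotically one standard deviation. Given the counts, these events are independent. By the Berry–Esseen theorem, each has probability at most $\frac12$ for large $n$. So, with probability tending to one, at least $K/4$ of these atoms have $|\eta_j|\ge n_j^{-1/2}$.

Since $2^{-K}=o(n^{-1/2})$, (11) shows that each such atom contributes at least $c/n$. The total is at least $cK/n\asymp n^{-\gamma(s)}$.

**The range $\lambda\ge\lambda_0$.** Fix $j$ with $m_j\le\lambda_0/(2\mu_1)$. With probability tending to one, $n_j\le2nm_j$ and $|\eta_j|\le2\cdot2^{-j}$. By (11), $|\hat\theta_\lambda(j)|\le2^{-j}/2$, so the excess risk is bounded below by a constant. This proves Theorem 2. ∎

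## C Proofs of the upper bounds

Fix $\delta\in(0,1)$ and $s\in(\frac12,r+\frac12]$, and let $\lambda=n^{-\alpha/(1+2s\alpha)}$ with $n$ large. The symbol $\lesssim$ hides constants that depend on $q$, $s$, $\delta$ and the problem. Define
$$|h|=\lambda^{-1/2}\|h\|_{\hat H_\lambda}\ge\|h\|,\qquad [a]=\lambda^a+\lambda^{s-1/2}.$$
For $a,a'>0$ we have $[a]\to0$ and $[a][a']\le3[a+a']$.

Let $Q=Q_{\theta^\star}$, $S=\lambda H_\lambda^{-1}$ and $\hat S=\lambda\hat H_\lambda^{-1}$. Then
$$Q(a)-\theta^\star=\hat S(a-\theta^\star)-\hat H_\lambda^{-1}\nabla\hat L(\theta^\star),$$
so $Q$ is affine and nonexpansive for $|\cdot|$. Write $\vartheta_j^\star=Q^j(0)$.

### C.1 The quadratic model

**Lemma 7.** With probability at least $1-\delta$, we have $H_\lambda\preceq2\hat H_\lambda$ and, for $1\le j\le q$,
$$|\vartheta_j^\star-\theta^\star|\lesssim[j-\tfrac12],\qquad\|\vartheta_j^\star-\theta^\star\|\lesssim[1].$$

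*Proof.* The first claim is (F3). From $\hat S-S=\hat H_\lambda^{-1}(H-\hat H)S$ we get
$$\vartheta_j^\star-\theta^\star=-S^j\theta^\star-\sum_{i=1}^j\hat S^{j-i}\hat H_\lambda^{-1}\Big(\nabla\hat L(\theta^\star)+(H-\hat H)S^i\theta^\star\Big).$$
The source condition gives $\|S^j\theta^\star\|\lesssim[1]$ and $\mathbb E\|S^j\theta^\star\|^2_{\hat H_\lambda}=\|S^j\theta^\star\|_{H_\lambda}^2\lesssim\lambda^{2\min\{j,s\}}$. Moreover,
$$\mathbb E\|\nabla\hat L(\theta^\star)\|^2_{H_\lambda^{-1}}=\frac{\mathsf{df}_\lambda}n\lesssim\lambda^{2s},\qquad\mathbb E\|(H-\hat H)S^i\theta^\star\|^2_{H_\lambda^{-1}}\le\frac{\mathsf B\|S^i\theta^\star\|_H^2}{n\lambda}\lesssim\frac1n\le\lambda^{2s}.$$
Apply Markov's inequality to these finitely many quantities. The sum above then has $|\cdot|$-norm $\lesssim\lambda^{s-1/2}$, and both bounds follow. ∎

The rest of the argument is deterministic on this event.

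**Lemma 8.** If $R\|b-\theta^\star\|\le1$, then
$$|Q_b(a)-Q(a)|\lesssim\lambda^{-1/2}\|b-\theta^\star\|_{\hat H}\,\big(\|b-\theta^\star\|+\|Q(a)-\theta^\star\|\big).\tag{12}$$
If $|Q(a)-\theta^\star|$ is below a small constant, then $|P(a)-\theta^\star|\lesssim|Q(a)-\theta^\star|$.

*Proof.* Put $b_v=\theta^\star+v(b-\theta^\star)$. Subtracting the two optimality conditions gives
$$(\nabla^2\hat L(b)+\lambda I)\big(Q(a)-Q_b(a)\big)=\int_0^1\nabla^3\hat L(b_v)\big[Q(a)-b_v,\;b-\theta^\star,\;\cdot\,\big]\,dv .$$
By Assumption 1, polarization and (F1), the integrand applied to $h$ is $\lesssim\|Q(a)-b_v\|\,\|b-\theta^\star\|_{\hat H}\|h\|_{\hat H}$. Using (F1) on the left side gives (12).

The proximal objective has gradient $-\hat H_\lambda(Q(a)-\theta^\star)$ at $\theta^\star$. Its Hessian dominates $\hat H_\lambda/3$ wherever $R\|\theta-\theta^\star\|\le1$. The second claim follows from (F2). ∎

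### C.2 Proof of Theorem 3, part 1

We prove by induction that
$$|b_k-\theta^\star|\lesssim[k-\tfrac12]\quad(k\le q),\qquad|\vartheta_j^k-\vartheta_j^\star|\lesssim[k+\tfrac12]\quad(j\le k<q).\tag{13}$$

For $k=1$, Lemmas 7 and 8 give the first bound. Since $b_1=Q_{b_1}(0)$, (12) shows that $d=|b_1-\vartheta_1^\star|$ satisfies $d\lesssim[\frac12]([1]+d)$. Hence $d\lesssim[\frac32]$.

Let $k\ge2$. Nonexpansiveness of $Q$ and Lemma 7 give
$$|Q(\vartheta^{k-1}_{k-1})-\theta^\star|\lesssim[k-\tfrac12].\tag{14}$$
Lemma 8 then gives the first bound in (13). In particular, $\|b_k-\theta^\star\|\lesssim[1]$.

The second bound is trivial for $j=0$. If it holds for $j-1$, then $|Q(\vartheta^k_{j-1})-\vartheta_j^\star|\lesssim[k+\frac12]$, so $\|Q(\vartheta^k_{j-1})-\theta^\star\|\lesssim[1]$. By (12),
$$|Q_{b_k}(\vartheta^k_{j-1})-Q(\vartheta^k_{j-1})|\lesssim[k-\tfrac12][1]\lesssim[k+\tfrac12].$$
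This proves (13). The induction is unchanged if each Newton step of round $k$ is computed with an error $\lesssim[k+\frac12]$.

Finally, $s\le q$ gives $|b_q-\theta^\star|\lesssim\lambda^{s-1/2}\to0$. By (F1) and $H\preceq2\hat H_\lambda$, the excess risk is $\lesssim\|b_q-\theta^\star\|_H^2\lesssim\lambda^{2s}=n^{-\gamma(s)}$. ∎

### C.3 Proof of Theorem 3, part 2

**The scheme.** Set
$$\mu_1=6,\quad\mu_2=2,\quad\mu_j=1\ (j\ge3),\qquad k_j=\max\{3,j+1\},\qquad K_j^k=\mu_j(k-k_j)_+ .$$
We replace the Newton step $(k,j)$ of (2) as follows. Let $a_j^k:\mathbb R\to\mathcal H$ be the polynomial of degree at most $K_j^k+1$ determined by
$$a_j^k(0)=\vartheta^{k-1}_{k-1},\qquad a_j^k(0)+(a_j^k)'(0)=\vartheta^k_{j-1},\qquad a_j^k(i)=a_j^{k-1}(i)\quad(i=1,\dots,K_j^k).$$
Let $\Pi$ be the Lagrange interpolant of $P\circ a_j^k$ at $0,1,\dots,K_j^k+\mu_j$. Set $\vartheta_j^k=\Pi(0)+\Pi'(0)$.

The value at $0$ is $b_k$, and the values at $1,\dots,K_j^k$ are known from the previous round. So only $\mu_j$ new proximal steps are needed. This adds six steps per round, or $6(q-2)$ in all. Every anchor is a fixed linear combination of earlier iterates, so this is a proximal scheme.

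**Reduction to an interpolation error.** Fix $j$ and drop it from $a^k$, $K^k$ and $\mu$. Let $g=P\circ a^k$. The derivative of $P$ at $a$ is $\lambda(\nabla^2\hat L(P(a))+\lambda I)^{-1}$, so
$$g(0)+g'(0)=Q_{b_k}(\vartheta^k_{j-1}).$$
By Section C.2, it suffices to bound
$$\mathcal E(g)=\Pi(0)+\Pi'(0)-g(0)-g'(0)$$
by a multiple of $[k+\frac12]$, assuming (13) for all earlier steps. The linear map $\mathcal E$ vanishes on polynomials of degree at most $K^k+\mu$.

**Smoothness of $P$.** Define
$$\Xi(h)=\hat H_\lambda^{-1}\big(\nabla\hat L(\theta^\star+h)-\nabla\hat L(\theta^\star)+\lambda h\big).$$
This map is injective, $\Xi(0)=0$, its derivative at zero is $I$, and $P(a)-\theta^\star=\Xi^{-1}(Q(a)-\theta^\star)$.

The smooth GSC property and (F1) bound each derivative of $\Xi$ by a constant on $\{|h|\le1\}$, in the norm $|\cdot|$. By the inverse function theorem, the same holds for $\Xi^{-1}$ on a ball of constant radius.

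**Decomposition of the curve.** Write
$$h=Q\circ a^k-\theta^\star=h_0+\sum_{k_j<i\le k}h_i,\qquad h_0=Q\circ a^{\min\{k,k_j\}}-\theta^\star,\qquad h_i=Q\circ a^i-Q\circ a^{i-1}.$$
The polynomial $h_0$ is affine, and by (13), (14) and Lemma 7 its coefficients are $\lesssim[j-\frac12]$.

The polynomial $h_i$ has degree at most $K^i+1$ and vanishes at $1,\dots,K^i$. By (13) and (14), $h_i(0)$ and $h_i'(0)$ are $\lesssim[i-\frac32]$. The same bound therefore holds for all its coefficients.

**Counting degrees.** Expand $\Xi^{-1}$ at zero to order $2k$. The remainder contributes $\lesssim[\frac12]^{2k+1}\lesssim[k+\frac12]$ to $\mathcal E(g)$.

Consider a multilinear term with $l$ copies of $h_0$ and $m$ further arguments $h_{i_1},\dots,h_{i_m}$. It has degree at most $d=l+\sum_a(K^{i_a}+1)$. Its coefficients are $\lesssim[w]$, where
$$w=l(j-\tfrac12)+\sum_a(i_a-\tfrac32)=\frac d\mu+l\,e_0+m\,e_1,\qquad e_0=j-\tfrac12-\tfrac1\mu,\quad e_1=k_j-\tfrac32-\tfrac1\mu .$$
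The term is annihilated by $\mathcal E$ unless $d\ge K^k+\mu+1$. In that case $l+m\ge2$ and
$$w\ge k+\tfrac12+(l\,e_0+m\,e_1-e_1-1).$$
The last bracket is nonnegative:

- If $j\ge2$, then $e_0=e_1\ge1$, and $l+m\ge2$ suffices.
- If $j=1$, then $e_0=\frac13$ and $e_1=\frac43$. The case $m\ge2$ is immediate. The bound on $d$ forces $l\ge6$ when $m=1$ and $l\ge7$ when $m=0$, and both suffice.

Hence $|\mathcal E(g)|\lesssim[k+\frac12]$. ∎

### C.4 Proof of Proposition 4

Write $\lambda_{(q)}=n^{-\alpha/(1+2q\alpha)}$. We construct recursively an estimator whose error in the norm of $\hat H_{\lambda_{(q)}}$ is $O_{\mathbb P}(\lambda_{(q)}^q)$. For $q=2$, use scheme (2).

For $q\ge3$, let $b$ be the estimator for $q'=\lceil q/2\rceil$, and return $Q_b^q(0)$ with $\lambda=\lambda_{(q)}$. Since $q'(1+2\alpha)\ge q-1$ and $2\le q'\le q$, we have
$$\|b-\theta^\star\|_{\hat H}\lesssim\lambda_{(q')}^{q'}\le\lambda^{q-1},\qquad\|b-\theta^\star\|\lesssim\lambda_{(q')}^{q'-1/2}\le\lambda .$$
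By (12) and the induction on $j$ in Section C.2, each step differs from $Q$ by $\lesssim\lambda^{q-1/2}$ in the norm $|\cdot|$. Lemma 7 with $s=q$ then gives the required error, and the risk bound follows as before.

By induction, the number of steps is at most $q+3\lceil q/2\rceil\le3q$. ∎

### C.5 Proof of Theorem 1

Since $\gamma$ is increasing and $\epsilon$ is arbitrary, Theorem 2 bounds the qualification by $q$ in each of its cases. Any scheme can be padded with unused steps, and one Tikhonov step has qualification at least $1$ [2].

On GSC problems, Theorem 3(1) and Theorem 2(b) therefore give qualification exactly $q$ when
$$\frac{q(q+1)}2-1\le t\le\frac{(q+1)(q+2)}2-2 .$$
This is the stated formula. The value $\min\{t,2\}$ follows from case (b) with $t=q=1$, from case (c), and from Theorem 3(1) with $q=2$.

On logistic problems, the upper bound is case (a). The proximal scheme of Theorem 3(2) has at most $(q+\frac{13}2)^2/2$ steps, so we may take $q=\lfloor\sqrt{2t}-\frac{13}2\rfloor$ when this is at least $2$. Otherwise $\sqrt{2t}-8<1$, and one Tikhonov step suffices. ∎
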